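# A Short Proof of Convergence for Leaderless Affine Formations in the Plane, with a Corrected Gain Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bautista, Morella, Wang and García de Marina maneuver a planar team of single integrators without leaders by modifying the Laplacian weights of an affine formation controller. We give a short proof of their convergence theorem, including the explicit form of the eventual motion. As in their work, the reference shape is not collinear, and the unmodified controller stabilizes the set of its affine images. One formula with a $2\times2$ matrix exponential describes the motion on that set. One inequality shows that, above an explicit gain, every non-decaying mode lies in the set. Each trajectory then approaches a single stationary motion exponentially fast. We recover the original gain bound when a reduced form of the gain-weighted Laplacian is normal, which includes equal agent gains. For general agent gains, a five-agent example shows that the original bound is insufficient, and we prove the theorem with a corrected one.

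**Index Terms—** Affine formation control, multi-agent systems, modified Laplacian, invariant subspaces.

## I. Introduction

A robot swarm often has to hold a geometric pattern while it travels, turns or deforms. Affine formation control [2] drives the agents, using only relative positions, to a static affine image of a reference shape. The pattern can then be steered by leaders [3], or set in motion without leaders by altering the weights of the controller. The second technique was developed for complex Laplacians in [4] and for affine formations in [5], where the agents have equal gains and the explicit trajectories are left for later work.

The main theorem of [1], its Theorem 2, treats the planar case with general agent gains. It states that, above an explicit gain, the team converges to the desired shape and to a collective motion of one of six explicit forms. The proof solves the eigenvector equations separately in the six cases. It then combines projections, an eigenvalue perturbation argument, Jordan coordinates and a Lyapunov function. We know of no other proof of the complete statement.

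This paper makes three contributions under the hypotheses of [1], which are recalled below.

1. We obtain the stationary motion from three matrix identities, with no case distinction (Theorem 1). The six forms follow by substitution (Corollary 1).
2. We derive convergence from one inequality (Proposition 1). It gives exponential convergence of positions and velocities to one stationary trajectory (Theorem 2), whereas the argument in [1] estimates only the distance to the desired shape.
3. We correct the gain bound. The proof in [1] treats the passage to Jordan coordinates as norm preserving. When that passage can be taken unitary, we obtain the same bound (Corollary 2). Otherwise, **the theorem with the printed bound can be false** (Section V). Our bound holds for all stabilizing agent gains, and Remark 2 gives the exact condition for convergence.

The ingredients are classical. The invariance of the desired shape appears in [1], [5], and the classification into six cases is Table I of [1]. The Lyapunov estimate is the one in [1], [4], [5], and is of the type introduced by Patel and Toda [6]. Placing the non-decaying modes in the kernel of an output map is Wonham's approach to output stabilization [7]. A Lyapunov equation in orthonormal transversal coordinates is used for a different formation problem in [8]. No result from these works is assumed.

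Section II fixes the notation, and Section III describes the desired shape and motion. Section IV contains the proofs, Section V the counterexample, and Section VI the conclusions.

## II. Preliminaries

### A. Notation and graph theory

We write $\iota$ for the imaginary unit, $\mathbf 1\in\mathbb C^n$ for the all-one vector, and $\|\cdot\|$ for the Euclidean and spectral norms. A curve converges to a set if its distance to the set tends to zero.

The $n\ge4$ agents are the nodes of an undirected graph with neighbor sets $\mathcal N_i$, and $p\in\mathbb C^n$ stacks their positions. Real weights $w_{ij}=w_{ji}$ and real *motion parameters* $\mu_{ij}$ define the matrices $L$ and $N$ by

$$
(Lp)_i=\sum_{j\in\mathcal N_i}w_{ij}(p_i-p_j),\qquad (Np)_i=\sum_{j\in\mathcal N_i}\mu_{ij}(p_i-p_j).
$$

Both matrices are real and annihilate $\mathbf 1$, and $L$ is symmetric. In [1], $N$ is written as $MB^\top$.

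### B. Linear algebra

We use two textbook facts. First, for any $F\in\mathbb C^{n\times n}$, the space $\mathbb C^n$ is the direct sum of the generalized eigenspaces $\operatorname{Ker}(F-\lambda I)^n$, and on each of them

$$
e^{Ft}x=e^{\lambda t}\sum_{k=0}^{n-1}\frac{t^k}{k!}(F-\lambda I)^kx. \tag{1}
$$

Second, if all eigenvalues of $J$ have positive real part, then $QJ+J^HQ=2I$ has a unique solution, which is Hermitian and positive definite [9, Sec. 2.2].

## III. Affine Formation Control over the Complex Plane

### A. Desired shape and collective motion

Fix a *reference shape* $p^*\in\mathbb C^n$ such that $\mathbf 1$, $\operatorname{Re}p^*$ and $\operatorname{Im}p^*$ are linearly independent. Six real numbers specify the *reference collective motion*

$$
v^*=(v_x+\iota v_y)\mathbf 1+(v_{a_x}+\iota v_{h_y})\operatorname{Re}p^*+(v_{h_x}+\iota v_{a_y})\operatorname{Im}p^*.
$$

With the real $n\times2$ matrices $X=[\operatorname{Re}p^*\ \ \operatorname{Im}p^*]$ and $V=[\operatorname{Re}v^*\ \ \operatorname{Im}v^*]$, this reads

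$$
V=\mathbf 1\tau^\top+XG,\qquad \tau=\begin{bmatrix}v_x\\ v_y\end{bmatrix},\qquad G=\begin{bmatrix}v_{a_x}&v_{h_y}\\ v_{h_x}&v_{a_y}\end{bmatrix}. \tag{2}
$$

**Definition 1.** The *desired shape* and the *desired collective motion* are the sets of planar affine images of $p^*$ and $v^*$:

$$
\mathcal S=\{b\mathbf 1+Xc: b\in\mathbb C,\ c\in\mathbb C^2\},\qquad \mathcal M=\{b\mathbf 1+Vc: b\in\mathbb C,\ c\in\mathbb C^2\}.
$$

Thus $\dim\mathcal S=3$, and $\mathcal M\subseteq\mathcal S$ by (2).

### B. Stabilization of the static shape

The static controller is $\dot p=-KLp$, where $K$ is an invertible real diagonal matrix of agent gains. The weights are designed so that $Lp^*=0$. Since $L$ is real, it vanishes on $\mathcal S$, so $KL$ has at least three zero eigenvalues.

**Assumption 1.** The other $n-3$ eigenvalues of $KL$ have positive real part.

This is precisely what makes the matrix $Q$ in [1, Prop. 2] exist. The rigidity and genericity hypotheses of [1] serve to make the design feasible, and we do not need them otherwise.

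## IV. Modified Laplacian Matrix and Affine Maneuvering

### A. Modified Laplacian

The motion parameters are designed so that $Np^*=v^*$. For $h>0$ and $\kappa\in\mathbb R$, the closed loop of [1] is

$$
\dot p=Fp,\qquad F=-hKL+\kappa N. \tag{3}
$$

Taking real and imaginary parts in the design conditions gives $LX=0$ and $NX=V$. Together with (2), we obtain

$$
F\mathbf 1=0,\qquad FX=\kappa V,\qquad FV=\kappa VG. \tag{4}
$$

### B. Analytical solution of the stationary motion

**Theorem 1.** *Let $Lp^*=0$ and $Np^*=v^*$. For any $h$ and $\kappa$, the solution of (3) with $p(0)=b\mathbf 1+Xc\in\mathcal S$ satisfies*

$$
\dot p(t)=\kappa Ve^{\kappa Gt}c\in\mathcal M,\qquad p(t)=p(0)+\kappa V\int_0^te^{\kappa Gs}c\,\mathrm ds\in\mathcal S. \tag{5}
$$

*Proof.* By (4), $Fp(0)=\kappa Vc$ and $e^{Ft}V=Ve^{\kappa Gt}$. Hence $\dot p(t)=e^{Ft}Fp(0)=\kappa Ve^{\kappa Gt}c$. Now integrate and use $\mathcal M\subseteq\mathcal S$. ∎

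We call the solutions (5) *stationary motions*. They are constant if $\kappa=0$ or $v^*=0$. The convergence proof needs nothing more about them, but we also derive the six forms of [1, Thm. 1].

The eigenvalues of $\kappa G$ are

$$
l_\pm=\kappa\left(\frac{v_{a_x}+v_{a_y}}2\pm\sqrt{\Big(\frac{v_{a_x}-v_{a_y}}2\Big)^2+v_{h_x}v_{h_y}}\right).
$$

Table I uses the following notation.

- In C1, $g_\pm$ are independent eigenvectors of $\kappa G$ for $l_\pm$. In C2, $l=l_+=l_-$.
- In C3 and C4, $g_l$ and $\eta$ are eigenvectors of $\kappa G$ for $l=\kappa\operatorname{tr}G$ and for $0$, respectively.
- In C2, C5 and C6, $g\in\mathbb C^2$ is any vector that makes the entry with superscript $1$ nonzero.
- In C5, $y_0$ is any vector of $\mathcal S\cap\operatorname{Ker}F=\{b\mathbf 1+Xc:Vc=0\}$ that is not a multiple of $x_0^1$.

**Table I.** Bases of $\mathcal S$. Superscripts index Jordan chains.

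| Case | Condition | Basis |
|---|---|---|
| C1 | $\det G\ne0$, $G$ diagonalizable | $\mathbf 1,\quad x_{l_+}=Vg_+,\quad x_{l_-}=Vg_-$ |
| C2 | $\det G\ne0$, $G$ defective | $\mathbf 1,\quad x_l^1=V(\kappa G-lI)g,\quad x_l^2=Vg$ |
| C3 | $\det G=0\ne\operatorname{tr}G$, $\tau^\top\eta=0$ | $\mathbf 1,\quad x_0=X\eta,\quad x_l=Vg_l$ |
| C4 | $\det G=0\ne\operatorname{tr}G$, $\tau^\top\eta\ne0$ | $x_0^1=\kappa(\tau^\top\eta)\mathbf 1,\quad x_0^2=X\eta,\quad x_l=Vg_l$ |
| C5 | $G^2=0$, $\tau^\top G=0$ | $x_0^1=\kappa Vg,\quad x_0^2=Xg,\quad y_0$ |
| C6 | $G^2=0$, $\tau^\top G\ne0$ | $x_0^1=\kappa^2(\tau^\top Gg)\mathbf 1,\quad x_0^2=\kappa Vg,\quad x_0^3=Xg$ |

**Corollary 1.** *In Theorem 1, let $\kappa\ne0$ and $v^*\ne0$. Exactly one case of Table I applies, and its three vectors form a basis of $\mathcal S$. If $\alpha_1,\alpha_2,\alpha_3$ are the coordinates of $p(0)$ in this basis, then*

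$$
p(t)=\begin{cases}
\alpha_1\mathbf 1+\alpha_2x_{l_+}e^{l_+t}+\alpha_3x_{l_-}e^{l_-t}&\text{C1}\\
\alpha_1\mathbf 1+[\alpha_2x_l^1+\alpha_3(x_l^2+tx_l^1)]e^{lt}&\text{C2}\\
\alpha_1\mathbf 1+\alpha_2x_0+\alpha_3x_le^{lt}&\text{C3}\\
\alpha_1x_0^1+\alpha_2(x_0^2+tx_0^1)+\alpha_3x_le^{lt}&\text{C4}\\
\alpha_1x_0^1+\alpha_2(x_0^2+tx_0^1)+\alpha_3y_0&\text{C5}\\
\alpha_1x_0^1+\alpha_2(x_0^2+tx_0^1)+\alpha_3\big(x_0^3+tx_0^2+\tfrac{t^2}2x_0^1\big)&\text{C6}.
\end{cases} \tag{6}
$$

*Proof.* The cases partition all possibilities, because $G^2=0$ is equivalent to $\det G=\operatorname{tr}G=0$. A suitable $g$ exists because $V$ is injective in C2, $V\neq0$ in C5, and $\tau^\top G\ne0$ in C6.

By (4), $(F-\lambda I)V=V(\kappa G-\lambda I)$. By (2), $V\eta=(\tau^\top\eta)\mathbf 1$, and $VG=\mathbf 1\tau^\top G$ when $G^2=0$. These identities and (4) show that $(F-\lambda I)x_\lambda^k=x_\lambda^{k-1}$ in every row, with $x_\lambda^0=0$, and that the entries without superscript are eigenvectors. So (6) follows from (1) once we check independence.

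In C1–C4, the first vector is a nonzero multiple of $\mathbf 1$. Modulo $\mathbf 1$ we have $V\equiv XG$, so the other two are the images under $X$ of a basis of $\mathbb C^2$. In C5, the restriction of $F$ to $\mathcal S$ is nonzero and has square zero. Its kernel is therefore a plane, with basis $x_0^1,y_0$, and does not contain $x_0^2$. In C6, the vectors form a single Jordan chain. ∎

**Remark 1.** The vectors in [1, Prop. 1] come from the following choices, whenever these are admissible. Here $e_1,e_2$ is the standard basis.

- C1: $g_\pm=(\kappa/l_\pm)[v_{h_y},\ l_\pm/\kappa-v_{a_x}]^\top$, or $e_1,e_2$ if $G$ is scalar. The first formula also gives $g_l$.
- C2: $g=e_2/v_{h_y}$ or $e_1/v_{h_x}$.
- C3 and C4: $\eta=[v_y,-v_x]^\top$ and $\eta=[v_{h_y},-v_{a_x}]^\top$, respectively.
- C5: $g=e_2$, $e_1$ or $[v_x,\iota v_y]^\top$. The last gives $x_0^1=\kappa(v_x^2+\iota v_y^2)\mathbf 1$, where the squares are missing in [1].
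- C6: $g=v_ye_1$ or $v_xe_2$.

These fixed choices can vanish, for instance in C1 with $G=\operatorname{diag}(1,2)$. Table I covers such motions as well.

### C. Stability analysis

Choose any $E\in\mathbb C^{(n-3)\times n}$ with $\operatorname{Ker}E=\mathcal S$, and any $R$ with $ER=I$. Set $J=EKLR$ and $N_E=ENR$. We have $x-REx\in\mathcal S$ for every $x$, and both $KL$ and $N$ map $\mathcal S$ into itself. Therefore

$$
EKL=JE,\qquad EF=(-hJ+\kappa N_E)E. \tag{7}
$$

The matrix $J$ represents $KL$ on $\mathbb C^n/\mathcal S$, so its eigenvalues are the $n-3$ eigenvalues in Assumption 1. Define $Q\succ0$ and the gain bound $h_E$ by

$$
QJ+J^HQ=2I,\qquad h_E=|\kappa|\,\|QN_E\|. \tag{8}
$$

**Proposition 1.** *Let $Lp^*=0$, $Np^*=v^*$ and Assumption 1 hold. If $h>h_E$ and $\operatorname{Re}\lambda\ge0$, then $\operatorname{Ker}(F-\lambda I)^n\subseteq\mathcal S$.*

*Proof.* Suppose that $(F-\lambda I)x\in\mathcal S$, and put $z=Ex$. By (7), $\lambda z=-hJz+\kappa N_Ez$. Multiplying by $z^HQ$ and taking real parts gives

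$$
0\le(\operatorname{Re}\lambda)\,z^HQz=-h\|z\|^2+\kappa\operatorname{Re}(z^HQN_Ez)\le-(h-h_E)\|z\|^2 .
$$

Hence $z=0$. Thus $(F-\lambda I)x\in\mathcal S$ implies $x\in\mathcal S$. If $(F-\lambda I)^nx=0$, apply this implication $n$ times. ∎

The main result is now immediate.

**Theorem 2.** *Let $Lp^*=0$, $Np^*=v^*$ and Assumption 1 hold, and let $h>h_E$ for some $E$. For every $p(0)\in\mathbb C^n$ there is a stationary motion $p_\infty$, described by Theorem 1 and Corollary 1, such that*

$$
p(t)-p_\infty(t)\to0,\qquad \dot p(t)-\dot p_\infty(t)\to0
$$

*exponentially fast. In particular, $p(t)\to\mathcal S$ and $\dot p(t)\to\mathcal M$.*

*Proof.* Write $p(0)=s+r$, where $s$ collects the components in the generalized eigenspaces of $F$ with $\operatorname{Re}\lambda\ge0$, and $r$ collects the rest. By Proposition 1, $s\in\mathcal S$, so $p_\infty(t)=e^{Ft}s$ is a stationary motion. By (1), the difference $p(t)-p_\infty(t)=e^{Ft}r$ decays exponentially, and so does its derivative $Fe^{Ft}r$. ∎

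**Remark 2 (Exact condition).** The conclusion of Theorem 2 holds if and only if all eigenvalues of $H=-hJ+\kappa N_E$ have negative real part. This is sufficient because the proof of Proposition 1 only needs $Hz=\lambda z$ to force $z=0$. It is necessary because $Ep(t)=e^{Ht}Ep(0)$ by (7), and $E$ is onto. The argument therefore covers every design for which the convergence asserted in [1] takes place.

### D. The lower bound for the gain

Let $E_0$ be a choice of $E$ with orthonormal rows, and call $J_0=E_0KLE_0^H$ the *reduced Laplacian*. Assumption 1 gives $\operatorname{Ker}L=\mathcal S$. Since $L$ is symmetric, the projection onto $\mathcal C=\operatorname{Img}L$ along $\mathcal S$ is $P_{\mathcal C}=E_0^HE_0$. By (7), $P_{\mathcal C}KL=E_0^HJ_0E_0$.

The matrix $J_2$ in [1, Prop. 2] is thus the Jordan form of $J_0$. The bound printed there is

$$
h_l=|\kappa|\,\|Q\|\,\|N\|,\qquad QJ_2+J_2^HQ=2I, \tag{9}
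$$

where we write $|\kappa|$ for $\kappa$ to allow either sign.

**Corollary 2.** *Let $Lp^*=0$, $Np^*=v^*$ and Assumption 1 hold. The conclusion of Theorem 2 holds under any one of the following conditions.*

1. *$h>h_l$, and $J_0$ is normal. Normality holds whenever $K$ is a multiple of $I$, or $n=4$.*
2. *$h>\|T\|\|T^{-1}\|\,h_l$, where $J_2=TJ_0T^{-1}$.*
3. *$h>|\kappa|\,\|Q_0\|\,\|N\|$, where $Q_0J_0+J_0^HQ_0=2I$.*

*Proof.* For invertible $T$, take $E=TE_0$ and $R=E_0^HT^{-1}$. Then $J=TJ_0T^{-1}$ and $\|N_E\|\le\|T\|\|T^{-1}\|\|N\|$, which gives 2). If $J_0$ is normal, $T$ can be taken unitary, which gives 1). Taking $T=I$ gives 3). ∎

Condition 1) is the original statement, and it includes all the simulations in [1]. Condition 3) says that formula (9) is valid for every stabilizing $K$ once $J_2$ is replaced by $J_0$. In Jordan coordinates, $h_E$ is the bound reached in the first line of the Lyapunov estimate of [1], before the change of coordinates is discarded.

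## V. A Counterexample to the Uncorrected Bound

Take five agents on the complete graph, so that every real matrix with zero row sums is an admissible $N$, and every symmetric one is an admissible $L$. Let

$$
p^*=[1,\ \iota,\ -1,\ -\iota,\ 1+\iota]^\top-\tfrac{1+\iota}5\mathbf 1,\qquad
E_0=\frac16\begin{bmatrix}3&-3&3&-3&0\\3&3&-1&-1&-4\end{bmatrix}.
$$

The rows of $E_0$ are orthonormal and annihilate $\mathbf 1$ and $p^*$. Let $\Pi$ be the orthogonal projection onto the column space of $X$. Since $p^*$ is centered, $\Pi\mathbf 1=0$. Set $\kappa=1$ and

$$
K=\operatorname{diag}(5,1,1,1,1),\qquad
L=E_0^\top\begin{bmatrix}2&-1\\-1&1\end{bmatrix}E_0,\qquad
N=E_0^\top\begin{bmatrix}0&0\\1&3\end{bmatrix}E_0+\Pi .
$$

Then $L\succeq0$ has kernel $\mathcal S$, and $N\mathbf 1=0$. Moreover, $Np^*=p^*$, so the commanded motion is a uniform scaling. The two terms of $N$ act on orthogonal subspaces, so $\|N\|=\sqrt{10}$. We compute

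$$
J_0=(E_0KE_0^\top)\begin{bmatrix}2&-1\\-1&1\end{bmatrix}
=\begin{bmatrix}2&1\\1&2\end{bmatrix}\begin{bmatrix}2&-1\\-1&1\end{bmatrix}
=\begin{bmatrix}3&-1\\0&1\end{bmatrix}.
$$

Thus Assumption 1 holds, $J_2=\operatorname{diag}(3,1)$ and $Q=\operatorname{diag}(1/3,1)$. Formula (9) gives $h_l=\sqrt{10}\approx3.162$. However,

$$
H=\begin{bmatrix}-3h&h\\1&3-h\end{bmatrix},\qquad \det H=h(3h-10).
$$

For $h=13/4>h_l$, the determinant is negative and $H$ has a positive eigenvalue. The distance $\|E_0p(t)\|$ to $\mathcal S$ then grows exponentially for almost every $p(0)$.

By Remark 2, the exact condition here is $h>10/3$. With $E=E_0$, equation (8) gives $Q=\frac1{12}\left[\begin{smallmatrix}4&1\\1&13\end{smallmatrix}\right]$ and $h_E=5\sqrt{17}/6\approx3.436$.

The failure persists for generic shapes. Replace $p^*$ by a nearby generic configuration, center it, and define $L$ and $N$ by the same formulas, with $E_0$ and $\Pi$ varying continuously. The eigenvalues of $J_0$ stay positive and distinct, so the strict inequalities $h_l<13/4$ and $\det H<0$ at $h=13/4$ are preserved. The framework is universally rigid because the graph is complete. All the hypotheses of [1] are then met.

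## VI. Conclusions

The convergence theorem for leaderless planar affine formations rests on the identities (4), which determine the stationary motion, and on one inequality, which confines the non-decaying modes to the desired shape. The gain bound of [1] is valid when the reduced Laplacian is normal, but not in general. Solving the Lyapunov equation in orthonormal coordinates makes it valid for all stabilizing agent gains and removes the need for a Jordan form.
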